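# Exact cooling conditions for simulated annealing one variable at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated annealing is commonly run by updating one variable at a time. We show that the annealed Gibbs sampler on $\mathbb R^k$, $k\ge2$, maximizes every log-concave density if and only if its inverse temperatures satisfy $\sum_i\gamma_i^{-1}=\infty$. For the random scan Metropolis algorithm and positive log-concave densities, the exact condition is $\sum_i\gamma_i^{-2}=\infty$. For convex Lipschitz energies on a cube, we determine the worst-case error of the annealed Gibbs sampler up to universal constants, for every schedule, time and dimension. The proofs replace drift conditions by a free energy inequality, which also gives a convergence criterion on arbitrary state spaces.

*Keywords:* Simulated annealing; Gibbs sampler; cooling schedule; coordinate descent; nonhomogeneous Markov chain

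AMS 2020 Subject Classification: Primary 60J05; Secondary 65C40, 90C25

## 1. Introduction

Simulated annealing in the form introduced by Geman and Geman [9] changes one coordinate at each step. Its theory prescribes logarithmic cooling, with a sharp condition on finite spaces due to Hajek [11]. Andrieu, Breyer and Doucet [1] proved convergence on $\mathbb R^k$ under drift and minorization conditions (see also [5]). They treated coordinate updates for smooth densities, again with logarithmic cooling, and left aside the question of the fastest schedule.

Logarithmic cooling is the price of energy barriers. On a finite space without barriers any schedule will do, as it will on a compact domain when the proposals reach everywhere [3]. Coordinate updates in continuous space meet a second obstacle. At zero temperature they become coordinate descent, which can stop far from the minimum of a convex function as simple as $|x_1-x_2|+\frac12(|x_1|+|x_2|)$. The usual convergence theory of coordinate descent requires the nonsmooth part of the function to be separable [17], and this fails for total variation penalties and general linear constraints; see [7]. We determine exactly how much heat removes this obstacle.

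Let $\pi$ be a bounded probability density on a $\sigma$-finite measure space $(\mathcal X,\mathrm dx)$, whose supremum equals its essential supremum $\|\pi\|_\infty$. Put
$$U:=-\log\frac{\pi}{\|\pi\|_\infty},\qquad K_u:=\{U\le u\},\qquad \pi_\gamma:=\frac{e^{-\gamma U}}{Z(\gamma)},\qquad Z(\gamma):=\int e^{-\gamma U}\,\mathrm dx .$$
A *schedule* is a nondecreasing sequence $\gamma_i\ge1$ tending to infinity. An annealing algorithm is a Markov chain in which $X^{(i+1)}$ is drawn from $P_i(X^{(i)},\cdot)$, where $P_i$ leaves $\pi_{\gamma_i}$ invariant. We say that it *converges* if $U(X^{(i)})\to0$ in probability for every initial law absolutely continuous with respect to $\pi$. This is the optimization conclusion of [1]; we do not study total variation convergence.

Our main results are the following, for every $k\ge2$.

- The annealed Gibbs sampler converges for all log-concave $\pi$ on $\mathbb R^k$ if and only if $\sum_i\gamma_i^{-1}=\infty$.
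- The random scan Metropolis algorithm of [1] converges for all positive log-concave $\pi$ if and only if $\sum_i\gamma_i^{-2}=\infty$.
- For convex energies on $[0,1]^k$ that are 1-Lipschitz in each variable, the worst-case error per coordinate of the random scan Gibbs sampler is given, up to universal constants, by an explicit function of the schedule. After $Nk$ updates the best possible order is $N^{-1/2}$, whatever the dimension.

The sufficiency statements reach well beyond convexity. They rest on three assumptions, of which the first is general and the other two are alternative ways of verifying it. For $f\in L^2(\pi_{\gamma_i})$ define
$$\mathcal E_i(f):=\inf_h\mathrm E[(f(X)-h(Y))^2]=\pi_{\gamma_i}(f^2)-\pi_{\gamma_i}((P_i^*f)^2),$$
where $X\sim\pi_{\gamma_i}$, $Y\sim P_i(X,\cdot)$, and $P_i^*$ is the adjoint of $P_i$. For $a\in(0,1)$, let $g_i(a)$ be the infimum of $\mathcal E_i(f)$ over the functions satisfying
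$$\pi_{\gamma_i}(f^2)\le1,\qquad \pi_{\gamma_i}(f^2\mathbf 1_{K_{1/a}})\ge a,\qquad \pi_{\gamma_i}(f\ne0)\le e^{-a\gamma_i},\tag{1}$$
with $g_i(a)=1$ if there are none.

**Assumption 1.** (Escape from rare sets.) *For every $a\in(0,1)$, $\sum_i g_i(a)/\gamma_i=\infty$.*

The number $g_i(a)$ is a variant of the spectral profile [10]. It measures how fast the chain leaves exponentially rare sets of bounded energy. Neither reversibility nor a drift towards the centre of the space is required.

**Assumption 2.** (Unimodality.) *$\mathcal X=\mathbb R^k$ and every $K_u$ is convex. There is $r>0$ such that, for all $x\in K_1$ and $t\in(0,1]$, the set $K_{U(x)+t}\cap B(x,t)$ contains a ball of radius $rt$.*

For $u>0$ the convex set $K_u$ has finite positive volume, so it is bounded and contains a ball. The second condition is then automatic if $U$ is locally Lipschitz. Both conditions hold for every log-concave density, whatever its support: given a ball $B_0\subset K_1$, take the ball $(1-s)x+sB_0$ with $s=t/(1+\operatorname{diam}K_1)$.

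For locally Lipschitz $U$, call $x$ *noncritical* if there are a unit vector $v$, a constant $c>0$ and a ball $B$ centred at $x$ such that
$$U(y+tv)\le U(y)-ct\qquad(y\in B,\ 0<t\le c).\tag{2}$$
Equivalently, the Clarke subdifferential [4] at $x$ does not contain $0$.

**Assumption 3.** (No spurious critical points.) *$\mathcal X=\mathbb R^k$, $U$ is locally Lipschitz and tends to infinity with $|x|$, and every $x$ with $U(x)>0$ is noncritical.*

This covers all positive log-concave densities, and many densities with nonconvex level sets.

For convex problems, Kalai and Vempala [12] analyse annealing with hit-and-run moves in adaptively chosen directions. Coordinate moves have been studied at fixed temperature, on convex bodies [13], [15] and for convex energies with Lipschitz gradient [2]. We know of no earlier exact cooling condition for them on these classes. Proposition 1 below combines a discrete-time form of an entropy computation of Fournier and Tardif [6] with an inequality of Miclo [14]. The use of triangular transport maps for the Gibbs sampler in Lemma 4 follows [2].

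The paper is organized as follows. Section 2 shows that Assumption 1 implies convergence (Theorem 1). Section 3 derives the two exact cooling conditions (Theorem 2). Section 4 gives the finite-time result (Theorem 3) and some examples.

## 2. Convergence under a general condition

Let $\mu_i$ be the law of $X^{(i)}$ and let $H(\cdot\mid\cdot)$ denote relative entropy. Invariance preserves absolute continuity, so $u_i:=\mathrm d\mu_i/\mathrm d\pi_{\gamma_i}$ exists. The role of a Lyapunov function is played by a free energy of $\mu_i$.

**Proposition 1.** *Let $0\le\gamma_*<\gamma_m$ with $Z(\gamma_*)<\infty$. For $i\ge m$ put $\beta_i:=\gamma_i-\gamma_*$ and*
$$F_i:=\mu_i(U)+\frac{H(\mu_i\mid\pi_{\gamma_*})}{\beta_i}=\frac1{\beta_i}\left(H(\mu_i\mid\pi_{\gamma_i})+\log\frac{Z(\gamma_*)}{Z(\gamma_i)}\right).\tag{3}$$
*Suppose $F_m<\infty$, and let $I_i:=H(\mu_i\mid\pi_{\gamma_i})-H(\mu_{i+1}\mid\pi_{\gamma_i})$. Then, for $i\ge m$ and $t\ge0$,*
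$$F_{i+1}\le F_i-\frac{I_i}{\beta_i},\qquad I_i\ge\mathcal E_i\big((\sqrt{u_i}-t)_+\big).\tag{4}$$

*Proof.* The equality in (3) holds for any law, by the definition of $\pi_\gamma$. The second expression shows that replacing $\mu_i$ by $\mu_{i+1}$ lowers $F_i$ by $I_i/\beta_i$. The first shows that then replacing $\beta_i$ by $\beta_{i+1}$ cannot raise it.

Take $(X,Y)$ as in the definition of $\mathcal E_i$. The density of $\mu_{i+1}$ with respect to $\pi_{\gamma_i}$ is $v(Y)=\mathrm E[u_i(X)\mid Y]$. Since $y\log(y/z)-y+z\ge(\sqrt y-\sqrt z)^2$,
$$I_i=\mathrm E\left[u_i(X)\log\frac{u_i(X)}{v(Y)}\right]\ge\mathrm E\Big[\big(\sqrt{u_i(X)}-\sqrt{v(Y)}\big)^2\Big].$$
The map $s\mapsto(s-t)_+$ is 1-Lipschitz, which gives the second inequality. ∎

In Sections 2 and 3 we take $\gamma_*=1$. To prove convergence we may discard finitely many steps and suppose that $\gamma_0\ge2$. We may also suppose that $F_0<\infty$, because $\mu_0$ is a countable mixture of laws with bounded density with respect to $\pi_{\gamma_0}$. As $F_i\ge\mu_i(U)\ge0$, Proposition 1 then gives
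$$\sum_i\frac{I_i}{\gamma_i}\le F_0,\qquad \sup_i\mu_i(U)\le F_0.\tag{5}$$

### 2.1. Bounding the density at infinitely many times

**Proposition 2.** *Under Assumption 1, for every $a\in(0,1)$ there are infinitely many $i$ such that*
$$\mu_i(u_i>4e^{a\gamma_i})\le(4+F_0)a.$$

*Proof.* By (5), $I_i<g_i(a)$ for infinitely many $i$. For such an $i$ let $f=(\sqrt{u_i}-e^{a\gamma_i/2})_+$. This function satisfies the first condition in (1), and also the third, by Markov's inequality. Since $\mathcal E_i(f)\le I_i<g_i(a)$, it violates the second.

Where $u_i>4e^{a\gamma_i}$ we have $u_i\le4f^2$. The probability in question is therefore at most $4a+\mu_i(U>1/a)\le4a+aF_0$. ∎

### 2.2. Bounding the density at all later times

**Proposition 3.** *Let $h>0$, and let $E_m$ be an event determined by $X^{(m)}$ such that*
$$\mathrm P(E_m,\ X^{(m)}\in\mathrm dx)\le e^{\beta_m(h-U(x))}\pi(\mathrm dx).\tag{6}$$
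*On an enlarged probability space there is an event $E\subset E_m$ such that, for all $n\ge m$ and $t>0$,*
$$\mathrm P(E_m\setminus E)\le\int_{U>h}e^{\beta_m(h-U)}\,\mathrm d\pi,\qquad \mathrm P(E,\ U(X^{(n)})>h+t)\le e^{-\beta_nt}.$$

*Proof.* Using independent randomness, let the chain survive time $n>m$ with probability
$$\exp\{-(\beta_n-\beta_{n-1})(U(X^{(n)})-h)_+\}.$$
Let $E_n$ be the event that $E_m$ occurs and the chain survives all times up to $n$.

We claim that (6) holds with $n$ in place of $m$. If it holds at time $n-1$, its right side is invariant under $P_{n-1}$, and so also bounds the law of $X^{(n)}$ on $E_{n-1}$. Multiplying by the survival probability proves the claim at time $n$. The same argument gives
$$\mathrm P(E_{n-1}\setminus E_n)\le\int_{U>h}\big(e^{\beta_{n-1}(h-U)}-e^{\beta_n(h-U)}\big)\,\mathrm d\pi .$$
Take $E=\bigcap_nE_n$. The first bound follows by telescoping. The second follows by integrating (6), at time $n$, over $\{U>h+t\}$. ∎

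### 2.3. The general result

**Theorem 1.** *Under Assumption 1 the algorithm converges. If moreover $\gamma_i/\log i\to\infty$, then $U(X^{(i)})\to0$ almost surely.*

*Proof.* Fix $a\in(0,1)$, take a large $m$ given by Proposition 2, and let $E_m=\{u_m(X^{(m)})\le4e^{a\gamma_m}\}$. We have $Z(\gamma)\ge|K_{a/2}|e^{-a\gamma/2}$, where $|\cdot|$ denotes the reference measure. Hence $4e^{a\gamma_m}Z(1)/Z(\gamma_m)\le e^{2a\beta_m}$ for large $m$, and (6) holds with $h=2a$.

By dominated convergence, the first bound in Proposition 3 is at most $a$ for large $m$. We obtain an event $E$ with
$$\mathrm P(E)\ge1-(5+F_0)a,\qquad \mathrm P(E,\ U(X^{(n)})>3a)\le e^{-a\beta_n}\quad(n\ge m).$$
Since $a$ is arbitrary, the first assertion follows. The second follows from the same bounds and the Borel–Cantelli lemma. ∎

**Remark 1.** Suppose that $P_i(x,\cdot)\ge\varepsilon_i(a)\nu_i(\cdot)$ for $x\in K_{1/a}$, with probability measures $\nu_i$. For large $i$, a function satisfying (1) vanishes on at least half of the mass of $K_{1/a}$, so
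$$\mathcal E_i(f)\ge\varepsilon_i(a)\inf_{c\in\mathbb R}\pi_{\gamma_i}\big((f-c)^2\mathbf 1_{K_{1/a}}\big)\ge\tfrac a2\,\varepsilon_i(a).$$
Thus minorization on level sets, with $\sum_i\varepsilon_i(a)/\gamma_i=\infty$, gives convergence without a drift condition. Here $\pi$ may be multimodal.

## 3. Application to coordinate updates

Let $\mathcal X=\mathbb R^k$ with $k\ge2$. Let $G_{\gamma,j}$ redraw the $j$th coordinate from its conditional law under $\pi_\gamma$. The *annealed Gibbs sampler* uses either the random scan $P_i=k^{-1}\sum_jG_{\gamma_i,j}$ or the systematic scan $P_i=G_{\gamma_i,1}\cdots G_{\gamma_i,k}$.

The *random scan Metropolis algorithm* [1, Section 3.3] chooses $j$ uniformly, proposes $y=x+we_j$ with $w\sim q_j$, and accepts with probability $\min\{1,e^{-\gamma_i(U(y)-U(x))}\}$. We assume that the densities $q_j$ are symmetric and satisfy $\varepsilon\mathbf 1_{[-\varepsilon,\varepsilon]}\le q_j\le M$ for some positive $\varepsilon$ and $M$.

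Put $p=1$ for the Gibbs sampler and $p=2$ for the Metropolis algorithm.

**Theorem 2.** (i) *Suppose that $\sum_i\gamma_i^{-p}=\infty$. Then both algorithms converge under Assumption 3, and the Gibbs sampler also converges under Assumption 2. The convergence is almost sure if $\gamma_i/\log i\to\infty$.*

(ii) *Suppose that $\sum_i\gamma_i^{-p}<\infty$, and let*
$$U(x)=|x_1-x_2|+\eta\sum_{j=1}^k|x_j|,\tag{7}$$
*where $\eta>0$ is a sufficiently small constant, independent of the schedule. Then $\mathrm P(\liminf_iU(X^{(i)})\ge\eta)>0$ for every initial law with a positive density.*

Since (7) is finite and convex, this gives the two equivalences stated in the introduction. By Theorem 1, part (i) will follow from
$$g_i(a)\ge c(a)\,\gamma_i^{1-p}\quad\text{for all large }i,\qquad c(a)>0.\tag{8}$$

We write $\gamma$, $\mathcal E$ and $G_j$ for $\gamma_i$, $\mathcal E_i$ and $G_{\gamma_i,j}$. Constants $C$ do not depend on $\gamma$ or $f$. Two preliminary bounds are needed. First, for both Gibbs scans,
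$$\sum_j\pi_\gamma\big((f-G_jf)^2\big)\le k^2\mathcal E(f).\tag{9}$$
Indeed, the $G_j$ are orthogonal projections in $L^2(\pi_\gamma)$. For the random scan, use $\|P_if\|^2\le k^{-1}\sum_j\|G_jf\|^2$. For the systematic scan, put $f_0=f$ and $f_j=G_jf_{j-1}$. Then $\mathcal E(f)=\sum_j\|f_{j-1}-f_j\|^2$, and $\|f-G_jf\|^2\le\|f-f_j\|^2\le k\mathcal E(f)$.

Second, the last condition in (1) implies
$$|\{f\ne0\}\cap K_{a/2}|\le Z(1)e^{-a\gamma/2}.\tag{10}$$
For fixed $r>0$ and large $\gamma$, such a function therefore vanishes on at least half of every ball in $K_{a/2}$ of radius at least $r/\gamma$.

### 3.1. Unimodal densities

We use Bogovskii's theorem [8, Lemma III.3.1] in the following form. Let $\Omega$ be a bounded open convex set containing a ball $B$ of radius at least $\operatorname{diam}(\Omega)/\kappa$. Then every $\varphi\in L^2(\Omega)$ with zero integral is the divergence of some $v\in H_0^1(\Omega)^k$ with $\|\nabla v\|_2\le C(k,\kappa)\|\varphi\|_2$. As we recall, the divergence equation is also used in recent work of Kook and Vempala on coordinate hit-and-run, and we claim no priority for this connection.

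**Lemma 1.** *Let $\Omega$ and $B$ be as above. Suppose that $f\in L^2(\Omega)$ vanishes on at least half of $B$, and that $h_j\in L^2(\Omega)$ does not depend on $x_j$. Then*
$$\int_\Omega f^2\le C(k,\kappa)\sum_j\int_\Omega(f-h_j)^2 .$$

*Proof.* Let $\bar f$ be the mean of $f$ on $\Omega$, and solve $\operatorname{div}v=f-\bar f$. We have $\int_\Omega h_j\partial_jv_j=0$, by Fubini's theorem for smooth compactly supported $v_j$ and by density in general. Hence
$$\|f-\bar f\|_2^2=\sum_j\int_\Omega(f-h_j)\partial_jv_j\le C\Big(\sum_j\|f-h_j\|_2^2\Big)^{1/2}\|f-\bar f\|_2 .$$
To conclude, note that $\frac12|B|\bar f^2\le\|f-\bar f\|_2^2$ and $|\Omega|\le\kappa^k|B|$. ∎

**Proposition 4.** *Under Assumption 2, the Gibbs sampler satisfies (8).*

*Proof.* Let $f$ satisfy (1), and put $b=1/a$ and $D=\sum_j(f-G_jf)^2$. We claim that, for large $\gamma$,
$$\int_{K_u}f^2\le C\int_{K_{u+1/\gamma}}D\qquad(0<u\le b+1).\tag{11}$$
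Boundaries of convex sets are null and may be ignored.

If $u\ge a/4$, then $K_u$ contains a fixed ball $B\subset K_{a/4}$ and lies in the bounded set $K_{b+1}$. By (10), Lemma 1 applies with $\Omega=K_u$ and $h_j=G_jf$, and with $\kappa$ independent of $u$.

If $u<a/4$, choose a maximal $1/\gamma$-separated set $\{x_l\}$ in $K_u$. The convex sets $\Omega_l=K_{u+1/\gamma}\cap B(x_l,1/\gamma)$ cover $K_u$, and no point belongs to more than $3^k$ of them. Each contains a ball of radius $r/\gamma$ and, for large $\gamma$, lies in $K_{a/2}$. By (10), Lemma 1 applies to each with $\kappa=2/r$. Summing over $l$ proves (11).

Multiply (11) by $\gamma e^{-\gamma u}$ and integrate over $0<u\le b+1$. This gives
$$(1-e^{-1})\int_{K_b}f^2e^{-\gamma U}\le Ce\int De^{-\gamma U}.$$
By (1) and (9), $a\le C\mathcal E(f)$. ∎

### 3.2. Lipschitz energies

In this subsection $U$ is locally Lipschitz, and either algorithm may be used.

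**Lemma 2.** *Let $A$ be bounded. For all large $\gamma$, all $|v|\le1$ and all $f\in L^2(\pi_\gamma)$,*
$$\int_A\big(f(x)-f(x+v/\gamma)\big)^2\pi_\gamma(\mathrm dx)\le C\gamma^{p-1}\mathcal E(f).$$

*Proof.* On a bounded set, $\pi_\gamma$ changes by a bounded factor over distances of at most $2/\gamma$. Changing the coordinates in turn and enlarging $A$, we may therefore suppose that $v$ is parallel to $e_j$. Put $x'=x+v/\gamma$.

For the Gibbs sampler, $f(x)-f(x')=(f-G_jf)(x)-(f-G_jf)(x')$, and (9) applies.

For the Metropolis algorithm, every function $h$ satisfies
$$(f(x)-f(x'))^2\le\gamma\int_{-1/\gamma}^{1/\gamma}\Big[(f(x)-h(x+we_j))^2+(f(x')-h(x+we_j))^2\Big]\mathrm dw .$$
For large $\gamma$, the moves from $x$ and from $x'$ to $x+we_j$ are proposed with density at least $\varepsilon/k$, and are accepted with probability bounded below. Integrating over $x\in A$ gives the bound $C\gamma\,\mathrm E[(f(X)-h(Y))^2]$. Now minimize over $h$. ∎

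**Lemma 3.** *Let $A$ be a compact set of noncritical points. For all large $\gamma$ and all $f$ with $\pi_\gamma(f^2)\le1$,*
$$\pi_\gamma(f^2\mathbf 1_A)\le C\big(\gamma^{p-1}\mathcal E(f)+\gamma^{-2}\big).$$

*Proof.* By compactness, it suffices to treat a neighbourhood of one point $x\in A$. Take $v$, $c$ and $B$ from (2). Let $\chi$ be a Lipschitz function with values in $[0,1]$, supported in $B$ and equal to $1$ near $x$. Put $\varphi=|f|\sqrt{\pi_\gamma}$. For $y\in B$, (2) gives
$$\varphi(y)\le e^{-c/2}\varphi(y+v/\gamma)+|f(y)-f(y+v/\gamma)|\sqrt{\pi_\gamma(y)} .$$
Multiply by $\chi(y)$, use $\chi(y)\le\chi(y+v/\gamma)+C/\gamma$ in the first term on the right, and take norms in $L^2(\mathrm dy)$. By Lemma 2,
$$\|\chi\varphi\|_2\le e^{-c/2}\|\chi\varphi\|_2+C/\gamma+\big(C\gamma^{p-1}\mathcal E(f)\big)^{1/2}.$$
Rearranging proves the lemma. ∎

**Proposition 5.** *Under Assumption 3, both algorithms satisfy (8).*

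*Proof.* Let $f$ satisfy (1). For large $\gamma$ and $x\in K_{a/4}$, the ball $B(x,1/\gamma)$ lies in $K_{a/2}$, so $f$ vanishes on half of it by (10). Averaging Lemma 2 over $v$ in the unit ball gives $\pi_\gamma(f^2\mathbf 1_{K_{a/4}})\le C\gamma^{p-1}\mathcal E(f)$.

Lemma 3 applies to $\{a/4\le U\le1/a\}$. Adding the two bounds yields $a\le C(\gamma^{p-1}\mathcal E(f)+\gamma^{-2})$, and (8) follows. ∎

This completes the proof of Theorem 2(i). For multimodal densities, the same cooling conditions still prevent the algorithm from stalling at noncritical points.

**Corollary 1.** *Let $U$ be locally Lipschitz, let $\mu_0$ have a density, and suppose that $\sum_i\gamma_i^{-p}=\infty$. For every compact set $A$ of noncritical points,*
$$\frac{\sum_{i<n}\gamma_i^{-p}\,\mathrm P(X^{(i)}\in A)}{\sum_{i<n}\gamma_i^{-p}}\longrightarrow0 .$$

*Proof.* As before, we may assume (5). For large $i$, Lemma 3 with $f=\sqrt{u_i}$ and (4) bound the $i$th term of the numerator by $C(I_i/\gamma_i+\gamma_i^{-p-2})$. ∎

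### 3.3. Necessity of the conditions

We now prove Theorem 2(ii). Every $\mu_m$ has an almost everywhere positive density, because $\pi_{\gamma_i}\ll\mu_i$ implies $\pi_{\gamma_i}=\pi_{\gamma_i}P_i\ll\mu_{i+1}$. It therefore suffices to find a time $m$ and a nonempty open set from which, with positive probability, $x_1$ stays at least $1$ for ever.

*3.3.1. The Gibbs sampler.* Take $\eta\le\frac12$. An update of $x_1$ replaces it by $x_2+W$, where
$$\mathrm E|W|\le\frac{\int|w|e^{-\gamma(1-\eta)|w|}\,\mathrm dw}{\int e^{-\gamma(1+\eta)|w|}\,\mathrm dw}\le\frac6\gamma .$$
It lowers $\min(x_1,x_2)$ by at most $|W|$, and the same holds for an update of $x_2$. Choose $m$ with $12\sum_{i\ge m}\gamma_i^{-1}\le\frac12$. By Markov's inequality, if $\min(x_1,x_2)>2$ at time $m$, then with probability at least $\frac12$ it never falls below $1$.

*3.3.2. The Metropolis algorithm.* Take $\eta\le\frac18$ with $64M\eta^2\le\varepsilon/4$. Suppose that $d:=|x_1-x_2|\le\varepsilon/2$, and consider a proposal $w$ for $x_1$; the case of $x_2$ is identical. Let $s$ be the proposed change in $d$. Then $|w|\le2d+s$, the density of $s$ is at most $2M$, and the proposed change in $U$ differs from $s$ by at most $\eta|w|$.

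Proposals with $s\le-d/2$ have probability at least $\varepsilon d$ and are always accepted. A proposal with $s\ge8\eta d$ raises $U$ by at least $s/2$. The actual increments therefore satisfy
$$\mathrm E[\Delta d]\le-\frac{\varepsilon d^2}2+2M\left(32\eta^2d^2+\int_0^\infty se^{-\gamma s/2}\,\mathrm ds\right)\le-\frac{\varepsilon d^2}4+\frac{8M}{\gamma^2}.$$
Separating the cases $s\le d$ and $s>d$ gives, in the same way,
$$\mathrm E|\Delta x_1|\le12Md^2+\frac{24M}{\gamma^2}.$$
With $c=\varepsilon/(48M)$ we obtain $\mathrm E[\Delta d+c|\Delta x_1|]\le9M/\gamma^2$.

Let $\ell_n$ be the total distance travelled by the first two coordinates between times $m$ and $n$. Put $\theta=\min(\varepsilon/2,c)$ and
$$Y_n:=d_n+c\ell_n+9M\sum_{i\ge n}\gamma_i^{-2}.$$
Stopped when it first exceeds $\theta$, this process is a nonnegative supermartingale. Choose $m$ so that the last term of $Y_m$ is at most $\theta/4$, and start from $d_m<\theta/4$ and $x_1>2$. By the maximal inequality, $\sup_nY_n\le\theta$ with probability at least $\frac12$. On this event $\ell_n\le1$ for all $n$, so $x_1$ stays above $1$. ∎

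**Remark 2.** The factor $1/\gamma_i$ in Assumption 1 cannot be dropped. For the Gibbs sampler and the energy (7), $g_i(a)$ is eventually bounded below, yet convergence fails whenever $\sum_i\gamma_i^{-1}<\infty$.

## 4. The rate of convergence

Let $\mathcal X=[0,1]^k$ with $k\ge2$. Let $\mathcal U_k$ be the class of convex functions on $\mathcal X$ with minimum $0$ and $|U(x)-U(y)|\le\sum_j|x_j-y_j|$. We run the random scan Gibbs sampler from the uniform law. In this section $(\gamma_i)$ may be any positive nondecreasing sequence. The worst-case error per coordinate is
$$e_n:=\sup_{U\in\mathcal U_k}\frac{\mathrm E\,U(X^{(n)})}k .$$
We compare it with
$$\delta_n:=\inf\Big\{\delta\in(0,1]:\ \frac1k\sum_{i<n,\ \gamma_i\ge1/\delta}\frac1{\gamma_i}\ge\frac1\delta\Big\},\qquad\inf\varnothing:=1.\tag{12}$$

### 4.1. Bounding the error from above

The next inequality is an analogue, for coordinate updates, of the HWI inequality [16].

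**Lemma 4.** *Let $U\in\mathcal U_k$ and let $\mu$ be a positive continuous probability density on $\mathcal X$. Put $J=k^{-1}\sum_jH(\mu\mid\mu G_{\gamma,j})$. Then*
$$k^{-1}H(\mu\mid\pi_\gamma)\le J+\gamma\sqrt{2J}.$$

*Proof.* Both sides are continuous under uniform convergence of $U$ and $\log\mu$. We may thus suppose that both are smooth, with $U$ convex and $|\partial_jU|\le1$. For $U$, extend to $\mathbb R^k$ by infimal convolution with the $\ell^1$ norm and mollify.

Let $t=(t_1,\dots,t_k)$ be the Knothe–Rosenblatt map from $\mu$ to $\pi_\gamma$, obtained by matching successive conditional distribution functions. It is smooth and triangular, with $\partial_jt_j>0$, and $t_j(x)=x_j$ when $x_j\in\{0,1\}$. Moreover $\mu(x)=\pi_\gamma(t(x))\prod_j\partial_jt_j(x)$.

Put $\psi_j=(x_j-t_j)\partial_jU$, so that $|\psi_j|\le1$. Convexity gives $U-U\circ t\le\sum_j\psi_j$, whence
$$H(\mu\mid\pi_\gamma)\le\sum_j\big[\gamma\mu(\psi_j)+\mu(\log\partial_jt_j)\big].\tag{13}$$

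Write $\nu_j=\mu G_{\gamma,j}$ and $J_j=H(\mu\mid\nu_j)$. Under $\nu_j$ the conditional density of $x_j$ is proportional to $e^{-\gamma U}$. Integrating by parts in $x_j$, with vanishing boundary terms, gives $\gamma\nu_j(\psi_j)=1-\nu_j(\partial_jt_j)$. By Pinsker's inequality,
$$\gamma\mu(\psi_j)\le1-\nu_j(\partial_jt_j)+\gamma\sqrt{2J_j}.$$
Applying $\log z\le z-1$ to $z=(\nu_j/\mu)\,\partial_jt_j$ gives
$$\mu(\log\partial_jt_j)\le J_j+\nu_j(\partial_jt_j)-1 .$$
The $j$th term of (13) is therefore at most $J_j+\gamma\sqrt{2J_j}$. Average over $j$ and use concavity of the square root. ∎

**Proposition 6.** *We have $e_n\le18\delta_n$.*

*Proof.* Since $U\le k$, we have $e_n\le1$. It remains to show that $e_n\le18\delta$ for every $\delta$ in the set in (12). Let $m<n$ be the first index with $\gamma_m\ge1/\delta$, and put $h_i=k^{-1}H(\mu_i\mid\pi_{\gamma_i})$. Proposition 1, applied from time $0$ with $\gamma_*=0$, gives $h_m\le\gamma_m$.

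Now apply Proposition 1 from time $m$ with $\gamma_*=1/(2\delta)$, so that $\gamma_i/2\le\beta_i\le\gamma_i$. Contract the cube towards a minimizer of $U$ by the factor $\gamma_*/\gamma_i$. By convexity, this shows that $Z(\gamma_i)\ge(\gamma_*/\gamma_i)^kZ(\gamma_*)$. Hence
$$\log\frac{Z(\gamma_*)}{Z(\gamma_i)}\le\frac{k\beta_i}{\gamma_*}=2\delta k\beta_i .$$
By (3), the nonincreasing sequence $y_i:=F_i/k-2\delta$ satisfies $y_i\le h_i/\beta_i$. In particular $y_i\le y_m\le2$.

Each $\mu_i$ has a positive continuous density. Let $J$ be as in Lemma 4, for $\mu=\mu_i$ and $\gamma=\gamma_i$. The chain rule $H(\mu\mid\pi_\gamma)=H(\mu\mid\mu G_{\gamma,j})+H(\mu G_{\gamma,j}\mid\pi_\gamma)$ and convexity of relative entropy give $I_i\ge J$. Lemma 4 then yields
$$I_i\ge\min\Big\{\frac{h_i}2,\frac{h_i^2}{8\gamma_i^2}\Big\}.\tag{14}$$

Suppose that $y_n>0$. For $m\le i<n$ we have $0<y_i\le2$ and $\gamma_i\ge1$, so (4) and (14) give
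$$y_{i+1}\le y_i-\frac1k\min\Big\{\frac{y_i}2,\frac{y_i^2}{16\gamma_i}\Big\}=y_i-\frac{y_i^2}{16k\gamma_i}.$$
Thus $1/y_{i+1}\ge1/y_i+1/(16k\gamma_i)$. Summing, and using (12), we find $y_n\le16\delta$. This bound is trivial if $y_n\le0$. Finally $\mu_n(U)/k\le F_n/k\le18\delta$. ∎

### 4.2. Bounding the error from below

Define $\phi(s)=s^2$ on $[0,\frac12]$ and $\phi(s)=\frac12-(1-s)^2$ on $[\frac12,1]$. Let $c_0=e^{-20}/4$.

**Lemma 5.** *Let $y\in[0,1]$, $T>0$ and $0\le\eta\le\frac12$. Let $S$ have density proportional to $\exp\{-(|s-y|+\eta s)/T\}$ on $[0,1]$. With $\tau=\min(T,1)$ and $\theta=\min(400\tau^2,1)$,*
$$\mathrm E\phi(S)\ge(1-\theta)\phi(y)+\theta c_0-8\eta\tau .$$

*Proof.* Put $W=S-y$. Given the sign of $W$, its modulus is a truncated exponential variable of rate at least $(1-\eta)/T$. Hence $\mathrm EW^2\le2T^2/(1-\eta)^2$. Since $\phi$ is 1-Lipschitz,
$$\Big|\frac{\partial}{\partial\eta}\mathrm E\phi(S)\Big|=\frac{|\operatorname{cov}(S,\phi(S))|}T\le\frac{\operatorname{var}S}T\le8\tau .$$
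It therefore suffices to take $\eta=0$. If $T\ge1/20$, then $\theta=1$ and the density of $S$ is at least $e^{-20}$. The result follows because $\int_0^1\phi=\frac14$.

Suppose that $T<1/20$, and put $v=\mathrm EW^2$. The density of $S$ is at most $2/T$, so $T^2/48\le v\le2T^2$.

If $y\le\frac12$, then $\mathrm EW\ge0$. If $y>\frac12$, then $\phi'(y)=2(1-y)$ and $\mathrm EW=-\mathrm E[|W|;\,|W|>1-y]$. In both cases $\phi'(y)\mathrm EW\ge-2v$. As $\phi''\ge-2$, for all $y$ we have
$$\mathrm E\phi(S)-\phi(y)\ge-3v\ge-6T^2 .$$
For $y\le\frac18$ we have the better bound
$$\phi(s)-\phi(y)-\phi'(y)(s-y)=(s-y)^2-2(s-\tfrac12)_+^2\ge\tfrac13(s-y)^2,$$
so that $\mathrm E\phi(S)-\phi(y)\ge T^2/144$.

Since $\phi(y)\ge1/64$ for $y\ge\frac18$, these bounds give $\mathrm E\phi(S)-\phi(y)\ge T^2(1/144-400\phi(y))$ for every $y$. This implies the lemma. ∎

**Proposition 7.** *We have $e_n\ge c_0^2\delta_n/768$.*

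*Proof.* Fix $0<\delta<\delta_n$, put $\eta=c_0\delta/64$, and consider the function
$$U(x)=\frac12\sum_{l=1}^{\lfloor k/2\rfloor}\big(|x_{2l-1}-x_{2l}|+\eta(x_{2l-1}+x_{2l})\big),$$
which belongs to $\mathcal U_k$. Let $m_i=\frac12\mathrm E[\phi(X^{(i)}_1)+\phi(X^{(i)}_2)]$, so that $m_0=\frac14$. Lemma 5 with $T=2/\gamma_i$ gives
$$m_{i+1}\ge m_i+\frac1k\big[\theta_i(c_0-m_i)-8\eta\tau_i\big].$$
If $\gamma_i<1/\delta$, then $\tau_i\ge\delta$, and so $8\eta\tau_i\le c_0\tau_i^2/2\le c_0\theta_i/2$. Otherwise we use $8\eta\tau_i\le16\eta/\gamma_i$. In both cases
$$\Big(\frac{c_0}2-m_{i+1}\Big)_+\le\Big(\frac{c_0}2-m_i\Big)_++\frac{16\eta}{k\gamma_i}\mathbf 1\{\gamma_i\ge1/\delta\}.$$
Because $\delta<\delta_n$, the last terms sum over $i<n$ to at most $16\eta/\delta=c_0/4$. Hence $m_n\ge c_0/4$.

All the pairs have the same law, and $s\ge\phi(s)$. Therefore $\mathrm E\,U(X^{(n)})\ge\lfloor k/2\rfloor\eta m_n\ge kc_0^2\delta/768$. Let $\delta\uparrow\delta_n$. ∎

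### 4.3. The finite-time result

**Theorem 3.** *There is a universal constant $c>0$ such that, for every $k\ge2$, every $n$ and every positive nondecreasing sequence $(\gamma_i)$,*
$$c\,\delta_n\le e_n\le18\,\delta_n .$$
*In particular, for $n\ge k$ every such sequence has $e_n\ge c\sqrt{k/n}$, while $\gamma_i=\sqrt{(i+1)/k}$ gives $e_n\le36\sqrt{k/n}$.*

*Proof.* The first assertion combines Propositions 6 and 7. The inequality in (12) forces $n\delta/k\ge1/\delta$, so $\delta_n\ge\sqrt{k/n}$ when $n\ge k$.

For the stated sequence take $\delta=2\sqrt{k/n}$, which we may suppose is at most $1$. At least $3n/4$ indices contribute to the sum in (12), and each contributes at least $\sqrt{k/n}$. Hence $\delta_n\le\delta$. ∎

**Remark 3.** The upper bound extends to the Metropolis algorithm when $q_j\ge\varepsilon$ on $[-1,1]$. For $\gamma\ge1$ the conditional densities are at most $2\gamma$, so the update of coordinate $j$ dominates $(\varepsilon/2\gamma)G_{\gamma,j}$. The remainder also preserves $\pi_\gamma$, and so (14) holds with the extra factor $\varepsilon/2\gamma_i$. It follows that $e_n\le(2+32/\varepsilon)\delta_n'$, where $\delta'_n$ is defined by (12) with summands $\gamma_i^{-2}$. For $\gamma_i=((i+1)/k)^{1/3}$ this is of order $(k/n)^{1/3}$. We have not proved a matching finite-time lower bound for this algorithm.

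### 4.4. Examples

**Example 1.** The densities proportional to $\exp(-|x|^s)$, $s>1$, and to $\exp(-0.01(x_1^2+x_1^2x_2^2+x_2^2))$ are treated in [1] with logarithmic schedules. Both satisfy Assumption 3. The random scan Metropolis algorithm therefore finds their maximum almost surely with $\gamma_i=\sqrt{i+1}$.

**Example 2.** Let $U$ be a continuous convex function on a convex body, extended by $+\infty$ outside. This includes linear programming, where coordinate descent can stop at a nonoptimal boundary point. By Theorem 2, the Gibbs sampler with $\gamma_i=i+1$ approaches the optimal value almost surely.

**Example 3.** On a graph with $k$ vertices and maximal degree $\Delta$, consider the image restoration energy
$$\sum_v|x_v-y_v|+\lambda\sum_{v\sim w}|x_v-x_w|,\qquad x\in[0,1]^k,$$
with $\lambda\ge0$. Put $L=1+\lambda\Delta$ and $\gamma_i=L^{-1}\sqrt{(i+1)/k}$. After $Nk$ random scan Gibbs updates from the uniform law, the expected excess energy per site is at most $36L/\sqrt N$, whatever the size or shape of the graph.

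**Example 4.** Let $N=n/k\ge2$ and $\gamma_i=((i+1)/k)^\alpha$. Evaluating (12) shows that $e_n$ has exact order $N^{-\min(\alpha,1-\alpha)}$ for $0<\alpha<1$, and $1/\log N$ for $\alpha=1$. For geometric cooling, $\gamma_i=(1+\rho)^{i/k}$ with $0<\rho\le1$, the worst-case error stalls at order $\sqrt\rho$.

## References

[1] ANDRIEU, C., BREYER, L. A. AND DOUCET, A. (2001). Convergence of simulated annealing using Foster–Lyapunov criteria. *J. Appl. Prob.* **38,** 975–994.

[2] ASCOLANI, F., LAVENANT, H. AND ZANELLA, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. Preprint, arXiv:2410.00858.

[3] BÉLISLE, C. J. P. (1992). Convergence theorems for a class of simulated annealing algorithms on $\mathbb R^d$. *J. Appl. Prob.* **29,** 885–895.

[4] CLARKE, F. H. (1983). *Optimization and Nonsmooth Analysis.* John Wiley, New York.

[5] DOUC, R., MOULINES, E. AND ROSENTHAL, J. S. (2004). Quantitative bounds on convergence of time-inhomogeneous Markov chains. *Ann. Appl. Prob.* **14,** 1643–1665.

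[6] FOURNIER, N. AND TARDIF, C. (2021). On the simulated annealing in $\mathbb R^d$. *J. Funct. Anal.* **281,** 109086.

[7] FRIEDMAN, J., HASTIE, T., HÖFLING, H. AND TIBSHIRANI, R. (2007). Pathwise coordinate optimization. *Ann. Appl. Statist.* **1,** 302–332.

[8] GALDI, G. P. (2011). *An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems*, 2nd edn. Springer, New York.

[9] GEMAN, S. AND GEMAN, D. (1984). Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Trans. Pattern Anal. Mach. Intellig.* **6,** 721–741.

[10] GOEL, S., MONTENEGRO, R. AND TETALI, P. (2006). Mixing time bounds via the spectral profile. *Electron. J. Prob.* **11,** 1–26.

[11] HAJEK, B. (1988). Cooling schedules for optimal annealing. *Math. Operat. Res.* **13,** 311–329.

[12] KALAI, A. T. AND VEMPALA, S. (2006). Simulated annealing for convex optimization. *Math. Operat. Res.* **31,** 253–266.

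[13] LADDHA, A. AND VEMPALA, S. (2023). Convergence of Gibbs sampling: coordinate hit-and-run mixes fast. *Discrete Comput. Geom.* **70,** 406–425.

[14] MICLO, L. (1997). Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. In *Séminaire de Probabilités XXXI* (Lecture Notes Math. **1655**), Springer, Berlin, pp. 136–167.

[15] NARAYANAN, H. AND SRIVASTAVA, P. (2022). On the mixing time of coordinate hit-and-run. *Combin. Prob. Comput.* **31,** 320–332.

[16] OTTO, F. AND VILLANI, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* **173,** 361–400.

[17] TSENG, P. (2001). Convergence of a block coordinate descent method for nondifferentiable minimization. *J. Optimization Theory Appl.* **109,** 475–494.
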